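# Exactly sparse samplet kernels for polyharmonic splines and the vanishing moments they require

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which polynomials samplets must annihilate for the kernel matrix of a polyharmonic spline to be spectrally equivalent, uniformly in the data sites, to some matrix with the samplet sparsity pattern. The entries within the pattern are free. For the kernel of the Beppo-Levi space $BL_k$ in dimension $d\ge2$ and dyadic cluster trees, one monomial decides: such matrices exist if and only if the samplets annihilate $(x_1\cdots x_d)^k$. For vanishing moments up to total degree $q$, this means $q\ge dk$. In that case, we construct a conditionally positive definite kernel whose samplet matrix is exactly sparse on every set of sites. Its relative error is $\mathcal O(\rho^{-2(q+1-dk)})$ in the admissibility parameter $\rho$, and this rate is optimal. For $q<dk$ and quasi-uniform sites with fill distance $h$, the best attainable condition number has exact order $h^{-(2k-2\lfloor q/d\rfloor-1)}$. We also treat fractional orders and arbitrary downward closed sets of moments.

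## 1. Introduction

### 1.1. Motivation

Interpolation and universal Kriging with polyharmonic splines lead to dense saddle-point systems. Avesani, Kempf, Multerer and Wendland [2] use samplets to reduce such a system to a positive definite block $\boldsymbol K_{\Psi\Psi}$, and then discard the entries that belong to distant clusters. The resulting error is small in the Frobenius norm. This does not control the small eigenvalues, and the interpolation experiments in [2] add a ridge to keep the compressed block positive definite. Kriging variances and preconditioners call for a relative estimate,
$$\kappa^{-1}\boldsymbol K_{\Psi\Psi}\preceq\boldsymbol B\preceq\boldsymbol K_{\Psi\Psi},\tag{1.1}$$
with $\kappa$ independent of the data sites.

We ask which moments have to vanish for the samplet pattern to contain *any* matrix $\boldsymbol B$ with this property, and how small $\kappa$ can then be. On the real line, the side conditions of the spline suffice. Indeed, $|x-y|^{2k-1}$ is a polynomial on either side of the diagonal, so its samplet matrix is exactly sparse for $q=k-1$. For $d\geq2$, experience with smooth wavelets suggests the condition $q\ge k$. The correct condition turns out to be $q\ge dk$.

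### 1.2. Literature review

Samplets were introduced in [14]. They are discrete counterparts of Alpert's discontinuous multiwavelets, see [1, 9]. The compression estimates in [2, 12, 14] concern the Frobenius norm. Relative estimates are known for wavelets on meshes and grids that are smooth enough to characterize the energy space, see [7, 13] and, for kernel matrices, [15]. Without such smoothness, diagonal scaling is not optimal, as Oswald [16] showed for the Haar system. Schäfer, Sullivan and Owhadi [17] truncate the Cholesky factor instead of the matrix, for homogeneously distributed sites and a radius that grows like $\log N$. We know of no published characterization of the moments needed for (1.1), nor of the best $\kappa$.

The closest phenomenon comes from spline theory. De Boor and DeVore [3] showed that $C^{k-1}$ piecewise polynomials of total degree $q$ on planar square grids approximate all smooth functions only if $q\ge2k$. We show that this obstruction also governs matrices on finite point sets, although the pattern imposes no smoothness and does not force the kernel to be piecewise polynomial. Our question resembles that of compactly supported kernels of minimal degree [20], with sparsity measured in samplet coordinates.

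### 1.3. The approach taken

For the construction, we split the kernel into pieces of finite range, as in [11], and represent each piece on its own grid, as in multilevel summation [5]. Blending [10] doubles the order of the error, and a Smolyak sum [18] over spline degrees uses the available moments optimally.

The lower bounds rest on the fact that jumps across cell faces are measured by functionals of small native dual norm. If a monomial $(x_1\cdots x_d)^m$ with $m\le k$ is missing, this forces every sparse matrix below $\boldsymbol K_{\Psi\Psi}$ to make certain *nearby* functionals almost orthogonal. A recursion over the levels then gives the sharp exponent.

### 1.4. Contributions

We obtain three results, stated here for the kernel of $BL_k$ and total degree $q$.

- For $q\ge dk$, a single kernel is exactly sparse on all sets of sites and satisfies (1.1) with $\kappa=1+\mathcal O(\rho^{-2(q+1-dk)})$, see Theorem 3.2. No assumption on the distribution of the sites is needed.
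- On sufficiently dense sites, no matrix with the samplet pattern has a better rate, see Theorem 4.4.
- For $q<dk$, the best $\kappa$ grows exactly like $h^{-(2k-2\lfloor q/d\rfloor-1)}$ on quasi-uniform sites, see Theorems 4.6 and 4.7.

### 1.5. Outline

Section 2 fixes the setting, and Section 3 constructs the sparse kernel. Section 4 proves the lower bounds and their sharpness. Section 5 specializes the results to the kernels used in [2], and Section 6 concludes.

## 2. Polyharmonic splines in samplet coordinates

### 2.1. Polyharmonic splines

Let $d\ge2$ and let $\ell>0$ be real. We consider $\mathcal K(x,y)=\Phi(x-y)$ with $\Phi(x)=c_{\ell,d}\|x\|_2^\ell$, multiplied by $\log\|x\|_2$ if $\ell$ is an even integer. Put
$$s:=\frac{\ell+d}2,\qquad k:=\lfloor s+\tfrac12\rfloor .$$
If $s$ is an integer, then $s=k$ and $\mathcal K$ is the kernel of $BL_k$.

We write $\mathcal P_q$ for the polynomials of total degree at most $q$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2$. For real $t$, let $|g|_t^2:=\int\|\xi\|_2^{2t}|\hat g(\xi)|^2d\xi$. Let $\mathcal L$ be the space of compactly supported finite signed measures that annihilate $\mathcal P_{\lfloor\ell/2\rfloor}$. Functions are identified with measures.

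Away from the origin, $\hat\Phi$ is a multiple of $\|\xi\|_2^{-2s}$, see [21, Chapter 8]. We normalize $c_{\ell,d}$ such that
$$\langle\mu,\mu'\rangle_{\mathcal K}:=\iint\mathcal K\,d\mu\,d\mu'=\int\hat\mu\,\overline{\hat\mu'}\,\|\xi\|_2^{-2s}d\xi,\qquad\mu,\mu'\in\mathcal L .$$
Thus $\|\mu\|_{\mathcal K}=|\mu|_{-s}$ is the supremum of $\mu(g)/|g|_s$ over Schwartz functions $g$.

A *cube of level* $j\in\mathbb Z$ is a set $2^{-j}(l+[0,1)^d)$ with $l\in\mathbb Z^d$. A *box of level* $j$ is a cuboid made of finitely many such cubes.

**Lemma 2.1.** *Let $n\ge s$ be an integer. For finitely many cubes $Q$ of level $j$, let $\mu_Q$ be a measure on $Q$ that annihilates $\mathcal P_n$. Then*
$$\Big\|\sum_Q\mu_Q\Big\|_{\mathcal K}^2\le C2^{-j(2s-d)}\sum_Q\|\mu_Q\|_{TV}^2 .$$

*Proof.* Sobolev's embedding and the Bramble–Hilbert lemma, see [8] for fractional $s$, give
$$\inf_{\pi\in\mathcal P_n}\|g-\pi\|_{L_\infty(Q)}\le C2^{-j(s-d/2)}|g|_{H^s(Q)}.$$
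Since $\sum_Q|g|^2_{H^s(Q)}\le C|g|_s^2$, the Cauchy–Schwarz inequality gives the claim. ∎

### 2.2. Samplets and sparse matrices

Let $\Lambda\subset\mathbb N_0^d$ be finite and downward closed, and assume that $\mathcal P:=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\}$ contains $\mathcal P_{\lfloor\ell/2\rfloor}$. Fix an integer $n\ge s$ with $\mathcal P\subseteq\mathcal P_n$. Let $V_j$ be the space of functions that agree with an element of $\mathcal P$ on each cube of level $j$. Unless stated otherwise, constants depend only on $d$, $\ell$ and $\Lambda$.

Let $X\subset D:=[0,1)^d$ consist of $N>\dim\mathcal P$ sites, with fill distance $h_X$ in $D$ and separation radius $q_X$. Measures on $X$ carry the Euclidean inner product of their coefficients. The *samplets* of a cube $Q\subseteq D$ of level $j$ are an orthonormal basis of those measures $\sum_{x\in X\cap Q}f(x)\delta_x$, $f\in V_{j+1}$, that annihilate $\mathcal P$. The samplets of all levels $\ge j$ then form an orthonormal basis of the measures on $X$ that annihilate $V_j$.

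The reduced block of [2] is $\boldsymbol K_{\Psi\Psi}=[\langle\sigma,\sigma'\rangle_{\mathcal K}]$, where $\sigma,\sigma'$ run through all samplets. We identify such matrices with bilinear forms.

**Definition 2.2.** Let $\rho>0$. A symmetric matrix $\boldsymbol B$ is *$\rho$-sparse* if $\boldsymbol B(\sigma,\sigma')=0$ whenever the cubes $Q,Q'$ of $\sigma,\sigma'$ satisfy
$$\operatorname{dist}(Q,Q')\ge\rho\max\{\operatorname{diam}Q,\operatorname{diam}Q'\}.\tag{2.1}$$
We denote by $\kappa_\rho(X)$ the infimum of all $\kappa\geq1$ for which a $\rho$-sparse matrix satisfies (1.1).

This is the pattern of [2, Theorem 3.2], with clusters represented by their cubes. For fixed $\rho$, it has $\mathcal O(N\log N)$ entries on quasi-uniform sites.

The set $\Lambda$ enters our rates through two numbers. With $\mathbf 1=(1,\dots,1)$ and $\vee$ the componentwise maximum, they are
$$p:=\max\{a:a\mathbf 1\in\Lambda\},\qquad r:=\min\{|\alpha|:\alpha\vee k\mathbf 1\notin\Lambda\}.$$
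We use $r$ only if $p\ge k$. In that case $r\ge k+1>s$.

**Example 2.3.** For $\mathcal P=\mathcal P_q$, we have $p=\lfloor q/d\rfloor$, and $r=q+1-(d-1)k$ if $q\ge dk$. For tensor product polynomials of coordinate degree $p\ge k$, we have $r=p+1$.

## 3. An exactly sparse kernel

### 3.1. Quasi-interpolation

**Lemma 3.1.** *Let $p\ge k$. There is a finite sum $P$ of operators*
$$g\mapsto\sum_{l\in\mathbb Z^d}\big(g,\psi(\cdot-l)\big)\varphi(\cdot-l),$$
*with $\psi\in C_c^\infty$ and continuous, compactly supported $\varphi\in V_0$, such that*
$$\|g-Pg\|_{H^t}\le C_t|g|_r$$
*for all Schwartz functions $g$ and all $0\le t<k+\frac12$.*

*Proof.* Let $\varphi_a$ be the univariate B-spline of degree $a$ with knots $0,\dots,a+1$. Its integer translates that do not vanish on $(0,1)$ are linearly independent there. Hence there is $\psi_a\in C_c^\infty(0,1)$ with $(\varphi_a(\cdot-l),\psi_a)=\delta_{l0}$. The operator $U_ag:=\sum_l(g,\psi_a(\cdot-l))\varphi_a(\cdot-l)$ reproduces polynomials of degree at most $a$. Put $\Delta_k:=U_k$ and $\Delta_a:=U_a-U_{a-1}$ for $a>k$, and define
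$$P:=\sum_{\beta\in\Lambda,\ \beta\ge k\mathbf 1}\Delta_{\beta_1}\otimes\dots\otimes\Delta_{\beta_d}.$$
The tensor product B-splines occurring here have their multi-degree in $\Lambda$ and degree at least $k$ in each variable. They therefore belong to $V_0\cap H^t$.

Only the indices $\beta\le\alpha\vee k\mathbf 1$ contribute to $Px^\alpha$. If $|\alpha|<r$, all of them lie in $\Lambda$, and the sum telescopes to $x^\alpha$. Thus $P$ reproduces $\mathcal P_{r-1}$.

Let $\chi\in C_c^\infty$ be such that its integer translates $\chi_l$ sum to one. Since $P$ is local and $t<r$, the Bramble–Hilbert lemma yields $\|\chi_l(g-Pg)\|_{H^t}\le C_t|g|_{H^r(l+O)}$ with a fixed ball $O$. We square and sum, using the localization inequality $\|f\|_{H^t}^2\le C_t\sum_l\|\chi_lf\|_{H^t}^2$, see [19, Section 2.4.7]. ∎

### 3.2. Construction and error estimate

**Theorem 3.2.** *Let $p\ge k$. There are $C,\rho_0>0$ such that, for every $\rho\ge\rho_0$, there is a symmetric kernel $\mathcal K_\rho$ with the following properties.*

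*(i) For every $X\subset D$, the matrix $[\langle\sigma,\sigma'\rangle_{\mathcal K_\rho}]$ is $\rho$-sparse.*

*(ii) With $\epsilon:=C\rho^{-2(r-s)}\le\frac12$, every finitely supported $\mu\in\mathcal L$ satisfies*
$$(1-\epsilon)\|\mu\|_{\mathcal K}^2\le\langle\mu,\mu\rangle_{\mathcal K_\rho}\le\|\mu\|_{\mathcal K}^2 .$$

*In particular, $\kappa_\rho(X)\le1+2C\rho^{-2(r-s)}$ for all $X$.*

*Proof.* Choose a smooth radial function $w$, supported in the unit ball, with $\hat w\ge0$ and $\int_0^\infty\vartheta^{2s-1}\hat w(\vartheta e_1)\,d\vartheta=1$. For $j\in\mathbb Z$, set
$$w_j(\xi):=\int_{\rho2^{-j-1}}^{\rho2^{-j}}\vartheta^{2s-1}\hat w(\vartheta\xi)\,d\vartheta,\qquad G_j(\mu,\mu'):=\int w_j\,\hat\mu\,\overline{\hat\mu'}\,d\xi .$$
The forms $G_j$ are positive semidefinite and sum to $\langle\cdot,\cdot\rangle_{\mathcal K}$ on $\mathcal L$. Moreover, $G_j(\mu,\mu')=0$ if the supports are more than $\rho2^{-j}$ apart. Since $\hat w$ decays rapidly,
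$$w_j(\xi)\le C(\rho2^{-j})^{2s-2r}\|\xi\|_2^{-2r}.\tag{3.1}$$

Let $P_j$ be the operator $P$ rescaled to level $j$, and let $R_j\mu$ be the measure $g\mapsto\mu(g-P_jg)$. Its support lies within $C_12^{-j}$ of that of $\mu$, and $R_j\mu=\mu$ if $\mu$ annihilates $V_j$. On $\mathcal L$, we define
$$\langle\mu,\mu'\rangle_{\mathcal K_\rho}:=\sum_{j\in\mathbb Z}\big[G_j(\mu,\mu')-G_j(R_j\mu,R_j\mu')\big].\tag{3.2}$$

Fix $t$ with $s<t<k+\frac12$. Lemma 3.1, duality and scaling give
$$|R_j\mu|_{-r}^2\le C2^{-2jr}\int|\hat\mu|^2(1+2^{-j}\|\xi\|_2)^{-2t}d\xi .$$
Together with (3.1), this yields
$$\sum_jG_j(R_j\mu,R_j\mu)\le C\rho^{-2(r-s)}\int|\hat\mu|^2\sum_j\frac{2^{-2js}}{(1+2^{-j}\|\xi\|_2)^{2t}}\,d\xi\le C\rho^{-2(r-s)}\|\mu\|_{\mathcal K}^2,$$
because $0<s<t$. Hence (3.2) converges absolutely and satisfies (ii).

The form comes from a kernel. Choose $\mathcal P_{\lfloor\ell/2\rfloor}$-unisolvent points $z_i$ with Lagrange basis $L_i$, and put $\delta_{(x)}:=\delta_x-\sum_iL_i(x)\delta_{z_i}$. Then $\mathcal K_\rho(x,y):=\langle\delta_{(x)},\delta_{(y)}\rangle_{\mathcal K_\rho}$ represents (3.2) on the finitely supported measures in $\mathcal L$.

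To prove (i), let the cubes of $\sigma,\sigma'$ satisfy (2.1), and let $i$ be the level of the larger one. For $j\le i$, both samplets annihilate $V_j$, so the two terms in the bracket of (3.2) cancel. For $j>i$, the cubes are at least $2\rho2^{-j}$ apart, so both terms vanish once $\rho>2C_1$. ∎

The standard comparison of equivalent inner products, see [6], transfers this estimate to Kriging.

**Corollary 3.3.** *Consider universal Kriging with generalized covariance $\mathcal K$, noise variance $\nu^2\ge0$, a drift space containing $\mathcal P_{\lfloor\ell/2\rfloor}$, and any unisolvent sites. At every point, the predictor computed with $\mathcal K_\rho$ has mean squared error at most $(1-\epsilon)^{-1}$ times the optimal one. The Kriging variance computed with $\mathcal K_\rho$ lies between $1-\epsilon$ and $1$ times the true one.*

*Proof.* The weights $u$ minimize $\|\delta_x-\sum_iu_i\delta_{x_i}\|_{\mathcal K}^2+\nu^2\|u\|_2^2$ over an affine set that does not depend on the kernel. By (ii), replacing $\mathcal K$ with $\mathcal K_\rho$ multiplies each value of this functional by a factor in $[1-\epsilon,1]$. ∎

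## 4. Lower bounds for sparse matrices

### 4.1. From functions to data sites

Perturbing a fixed $\mathcal P_n$-unisolvent set in the open unit cube shows that there is $c_0>0$ with the following property. If $h_X\le c_02^{-J}$, every cube $Q\subseteq D$ of level $J$ contains $\dim\mathcal P_n$ sites $x_{Q,i}$ whose Lagrange polynomials $L_{Q,i}$ are bounded by a constant on $Q$. We take the largest such $J$, so that $2^{-J}\sim h_X$, and assume $J\ge0$. For $u\in L_2(D)$, define
$$\Pi u:=\sum_{Q}\sum_i\Big(\int_Qu\,L_{Q,i}\Big)\delta_{x_{Q,i}}.$$
The measure $\Pi u-u$ annihilates $\mathcal P_n$ on each cube of level $J$. By Lemma 2.1,
$$\|\Pi u-u\|_{\mathcal K}\le C2^{-Js}\|u\| .\tag{4.1}$$
For $u,u'\perp\mathcal P$ and a $\rho$-sparse matrix $\boldsymbol B$ satisfying (1.1), we write
$$b(u,u'):=\boldsymbol B(\Pi u,\Pi u'),\qquad\|u\|_b^2:=b(u,u),\qquad\|u\|_*:=\|u\|_{\mathcal K}+2^{-Js}\|u\| .$$
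Then $\|u\|_b\le C\|u\|_*$ by (4.1).

**Lemma 4.1.** *Let $0\le j\le J$. Let $u,u'\perp V_j$ be supported in unions of cubes of level $j$ that are at least $\rho\sqrt d\,2^{-j}$ apart. Then $b(u,u')=0$.*

*Proof.* The measures $\Pi u$ and $\Pi u'$ annihilate $V_j$ and are supported in the same unions. Each is therefore a combination of samplets of levels $\ge j$ whose cubes lie in the respective union. All resulting pairs satisfy (2.1). ∎

### 4.2. Removing jumps

Let $1\le m\le k$ and let $\Omega\subseteq D$ be a box of level $j$. We denote by $S_j^m(\Omega)$ the space of those $f\in V_j|_\Omega$ whose normal derivatives of orders $0,\dots,m-1$ do not jump across interior faces.

**Lemma 4.2.** *Let $\gamma\notin\Lambda$ and $g\in C_c^\infty(\operatorname{int}\Omega)$. For each $i$ with $\gamma_i>m$, assume that $g$ vanishes near the hyperplanes $x_i\in2^{-j}\mathbb Z$. Then $\partial^\gamma g\perp S_j^m(\Omega)$.*

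*Proof.* Integrate $(\partial^\gamma g,f)$ by parts, one variable after the other. If $\gamma_i>m$, there are no interface terms in the variable $x_i$. Otherwise, they contain tangential derivatives of the jumps of $\partial_i^af$ with $a<m$, which vanish. What remains is the piecewise derivative $\partial^\gamma f$. It is zero because $\Lambda$ is downward closed. ∎

Note that $2s-2m+1\ge0$. We define
$$\omega_L:=\begin{cases}2^{-L(2s-2m+1)},&s>m-\frac12,\\(L+1)^{-1},&s=m-\frac12,\end{cases}\qquad\varepsilon_j^2:=2^{-2js}\omega_{J-j}.$$
In both cases,
$$\varepsilon_{j+t}^2\le(t+1)2^{-t}\varepsilon_j^2\qquad\text{for integers }0\le t\le J-j.\tag{4.2}$$

**Lemma 4.3.** *Let $0\le j\le J$, let $\Omega$ consist of at most $M$ cubes of level $j$, and let $w\in L_2(\Omega)$ be orthogonal to $S_j^m(\Omega)$. Then there is $v\in L_2(\Omega)$ with*
$$v\perp\mathcal P_n,\qquad w+v\perp V_j,\qquad\|v\|_*\le C_M\,\varepsilon_j\|w\| .$$

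*Proof.* Rescale to unit cubes and put $L:=J-j$. We have to achieve $\|v\|_{\mathcal K}^2+2^{-2Ls}\|v\|^2\le C_M\omega_L\|w\|^2$.

On each interior face $F$, choose finitely many $\psi\in C_c^\infty(\operatorname{int}F)$ whose integrals separate the polynomials of degree at most $n$ on $F$. With $[\cdot]$ denoting the jump and $x_i$ the normal variable, the functionals
$$f\mapsto\int_F\psi\,[\partial_i^af],\qquad0\le a<m,\tag{4.3}$$
on $V_0|_\Omega$ have the common null space $S_0^m(\Omega)$. Hence $f\mapsto-(w,f)$ is a linear combination of them. The coefficients can be bounded by $C_M\|w\|$, since there are only finitely many such boxes up to translation. It thus suffices to represent one functional (4.3), say with $F\subset\{x_1=0\}$.

Choose $z\in C_c^\infty(-1,1)$ with
$$\int_0^1z(x)x^e\,dx=a!\,\delta_{ae}=-\int_{-1}^0z(x)x^e\,dx,\qquad0\le e\le n.$$
For $0<\delta\le1$, put $z_\delta:=\delta^{-1-a}z(\cdot/\delta)$. Then $v_\delta:=z_\delta\otimes\psi$ represents (4.3) on $V_0$ and annihilates $\mathcal P_n$. Since $\hat z(\zeta)=\mathcal O(|\zeta|^{n+1})$ and $\|\xi\|_2\ge|\xi_1|$, we obtain
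$$\|v_\delta\|_{\mathcal K}^2\le C\int_{\mathbb R}|\hat z_\delta(\zeta)|^2|\zeta|^{-2s}d\zeta=C\delta^{2s-2a-1},\qquad\|v_\delta\|^2=C\delta^{-2a-1}.$$
If $2s-2a-1>0$, the choice $\delta=2^{-L}$ proves the claim.

Otherwise $a=m-1=s-\frac12$, and we take the average $v$ of $v_{2^{-l}}$ over $l=0,\dots,L$. A geometric sum gives $2^{-Ls}\|v\|\le C/(L+1)$. Moreover, $|\hat z_{2^{-l}}(\zeta)|\le C|\zeta|^a\theta_l(\zeta)$ with $\theta_l(\zeta):=\min\{2^{-l}|\zeta|,2^l/|\zeta|\}$. As $\sum_l\theta_l\le C$, it follows that
$$\|v\|_{\mathcal K}^2\le\frac C{(L+1)^2}\sum_{l=0}^L\int_{\mathbb R}\theta_l(\zeta)\frac{d\zeta}{|\zeta|}\le\frac C{L+1}.\qquad∎$$

### 4.3. Optimality of the rate

**Theorem 4.4.** *Let $p\ge k$. There is $c>0$ such that, for every $\rho\ge1$, there is $h_0>0$ with*
$$\kappa_\rho(X)\ge1+c\rho^{-2(r-s)}\qquad\text{whenever }h_X\le h_0.$$

*Proof.* Let $\alpha$ attain the minimum that defines $r$, and put $\gamma:=\alpha\vee k\mathbf 1\notin\Lambda$. By minimality, $\alpha_i=0$ outside $I:=\{i:\alpha_i>k\}$.

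Since $2|\gamma|>\ell$, the function $\partial^{2\gamma}\Phi$ is homogeneous on $\mathbb R^d\setminus\{0\}$. It does not vanish identically there. Otherwise, the distribution $\partial^{2\gamma}\Phi$ would be supported at the origin, and $\xi^{2\gamma}\|\xi\|_2^{-2s}$ would be a polynomial. As $d\ge2$, this polynomial would vanish to order $2\gamma_i$ on each hyperplane $\xi_i=0$. It would then be divisible by $\xi^{2\gamma}$, which is impossible.

We can thus fix $z$ with $\|z\|_2=\frac12$ and $0<\eta\le1/(16\sqrt d)$ such that $\partial^{2\gamma}\Phi$ has no zero in the closed ball of radius $2\eta$ around $z$. Let $\chi\ge0$ be smooth, with integral one and support in the open ball of radius $\eta$ around $0$. Let $\theta\ge0$ be a smooth $1$-periodic function of mean one that vanishes near $\mathbb Z$. With $x_\pm:=\frac12(\mathbf 1\pm z)$, put
$$g_\pm(x):=\chi(x-x_\pm)\prod_{i\in I}\theta(2^jx_i),\qquad u_\pm:=\partial^\gamma g_\pm .$$
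We have $\int g_\pm\ge\frac12$ for all $j$ beyond some fixed level. Among these $j$, choose the smallest one with $(\rho+2)\sqrt d\,2^{-j}\le\frac14$. Then $2^j\le C\rho$, and
$$|\langle u_+,u_-\rangle_{\mathcal K}|=\Big|\iint\partial^{2\gamma}\Phi(x-y)g_+(x)g_-(y)\,dx\,dy\Big|\ge c .\tag{4.4}$$
The derivative $\partial^{\gamma-\alpha}$ does not act on the oscillating factors. Since $|\xi^\alpha|\le\|\xi\|_2^r$, interpolation between $L_2$ and $H^r$ gives
$$\|u_\pm\|_{\mathcal K}\le|\partial^{\gamma-\alpha}g_\pm|_{r-s}\le C2^{j(r-s)}\le C\rho^{r-s}.\tag{4.5}$$

Let $\Omega_\pm$ be the smallest boxes of level $j$ that contain the open balls of radius $\eta$ around $x_\pm$. They are at least $\rho\sqrt d\,2^{-j}$ apart. Lemmas 4.2 and 4.3 with $m=k$ provide $v_\pm\in L_2(\Omega_\pm)$ with $u_\pm+v_\pm\perp V_j$ and $\|v_\pm\|_*\to0$ as $h_X\to0$.

The measures $\mu_\pm:=\Pi(u_\pm+v_\pm)$ converge to $u_\pm$ in $\|\cdot\|_{\mathcal K}$ by (4.1). By Lemma 4.1, $\boldsymbol B(\mu_+,\mu_-)=0$. Since (1.1) implies $0\preceq\boldsymbol K_{\Psi\Psi}-\boldsymbol B\preceq(\kappa-1)\boldsymbol K_{\Psi\Psi}$, we get
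$$|\langle\mu_+,\mu_-\rangle_{\mathcal K}|\le(\kappa-1)\|\mu_+\|_{\mathcal K}\|\mu_-\|_{\mathcal K}.$$
For small $h_X$, the claim now follows from (4.4) and (4.5). ∎

### 4.4. Too few vanishing moments

In this subsection, $p<k$ and $m:=p+1$, so that $m\le k$ and $m\mathbf 1\notin\Lambda$. Constants may also depend on $\rho$. Put $D':=[\frac14,\frac34)^d$ and $T_j:=\lceil\rho\sqrt d+1\rceil2^{-j}$, and fix $j_0\ge2$ with $mT_{j_0}\le\frac14$. A *slab* of a cube is a subset obtained by restricting one coordinate to an interval.

The next lemma extends the orthogonality of distant functionals to nearby ones, up to a small error.

**Lemma 4.5.** *Let $j_0\le j<i\le J$ and let $Q\subseteq D'$ be a cube of level $j$. Let $A,A'$ be parallel slabs of $Q$ that are boxes of level $i$ and are at least $\rho\sqrt d\,2^{-i}$ apart. If $u\in L_2(A)$ and $u'\in L_2(A')$ are orthogonal to $\mathcal P$, then*
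$$|b(u,u')|\le C_{i-j}\,\varepsilon_j\big(\|u\|_b\|u'\|+\|u\|\,\|u'\|_b+\varepsilon_j\|u\|\,\|u'\|\big).$$

*Proof.* Assume that $A$ precedes $A'$ in the restricted coordinate, and write $T=T_j$. We continue $u$ and $u'$ into opposite orthants by mixed differences,
$$w:=\sum_{\alpha\le m\mathbf 1}(-1)^{|\alpha|}\binom{m\mathbf 1}\alpha u(\cdot+T\alpha),\qquad w':=\sum_{\alpha\le m\mathbf 1}(-1)^{|\alpha|}\binom{m\mathbf 1}\alpha u'(\cdot-T\alpha).$$
These functions are supported in $\Omega:=A-[0,mT]^d$ and $\Omega':=A'+[0,mT]^d$, respectively. Both sets are boxes of level $i$ in $D$, and they are still at least $\rho\sqrt d\,2^{-i}$ apart.

By Lemma 4.2, every $f\in S_i^m(\Omega)$ satisfies $\partial^{m\mathbf 1}f=0$ in $\operatorname{int}\Omega$ in the sense of distributions. Mollification shows that its mixed differences of order $m\mathbf 1$ vanish. Hence $w\perp S_i^m(\Omega)$, and likewise $w'\perp S_i^m(\Omega')$. Lemma 4.3 and (4.2) provide $v\in L_2(\Omega)$ and $v'\in L_2(\Omega')$ with
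$$w+v,\ w'+v'\perp V_i,\qquad\|v\|_b\le C_{i-j}\varepsilon_j\|u\|,\qquad\|v'\|_b\le C_{i-j}\varepsilon_j\|u'\|.$$
Lemma 4.1 on level $i$ gives $b(w+v,w'+v')=0$.

We now remove the translates. All of them are orthogonal to $V_j$. Since $V_j\subseteq V_i$, so are $v$ and $v'$. The function $w-u$ is supported in the cubes $Q-T\alpha$ with $\alpha\ne0$. Their distance from $Q+[0,mT]^d$ is at least $T-2^{-j}\ge\rho\sqrt d\,2^{-j}$. Lemma 4.1 on level $j$ thus yields $b(w-u,w'+v')=0$, and in the same way $b(u+v,w'-u')=0$. Consequently,
$$b(u+v,u'+v')=0 .$$
Expanding this identity and applying the Cauchy–Schwarz inequality proves the claim. ∎

**Theorem 4.6.** *Let $p<k$ and $\rho>0$. There are $c,h_0>0$ such that every $X$ with $h_X\le h_0$ satisfies*
$$\kappa_\rho(X)\ge\begin{cases}c\,h_X^{-(2s-2p-1)},&s>p+\frac12,\\c\log(1/h_X),&s=p+\frac12.\end{cases}$$

*Proof.* For $j_0\le j\le J$ and $e\in\{1,2\}$, let $Y_j^e$ consist of those $u\in L_2(D')$ which, on almost every line in direction $x_e$, annihilate the polynomials of degree at most $n$ on each dyadic interval of level $j$. Such functions annihilate $\mathcal P_n$ on each cube of level $j$. Define
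$$W_j:=\sup\{\|u\|_b:u\in Y_j^1\cup Y_j^2,\ \|u\|\le1\}.$$
Lemma 2.1 gives
$$W_j\le C2^{-js}.\tag{4.6}$$
Fix an integer $t_0\ge2$ with $2^{t_0-2}\ge\rho\sqrt d$. We claim that
$$W_j^2\le C_0W_{j+t}^2+C_t\varepsilon_j^2\qquad\text{for }t\ge1,\ j+t+t_0\le J,\tag{4.7}$$
where $C_0$ does not depend on $t$.

Let $u\in Y_j^2$. The other case follows by exchanging the roles of $x_1$ and $x_2$. By Lemma 4.1, $\|u\|_b^2\le C\sum_Q\|u|_Q\|_b^2$, where $Q$ runs through the cubes of level $j$. We may therefore assume that $u$ is supported in one such cube and that $\|u\|\le1$.

Divide each dyadic $x_1$-interval of level $j+t$ into quarters numbered $0,\dots,3$. Let $u_a$ be the restriction of $u$ to the quarters with number $a$. On the quarters with number $a+2\bmod4$, let $u_a'$ be the polynomial in $x_1$ of degree at most $n$ that cancels the moments of $u_a$ on the same interval. Then
$$u_a+u_a'\in Y_{j+t}^1,\qquad\|u_a'\|\le C,$$
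and $C$ is independent of $t$ by scaling.

Each of $u_a$ and $u_a'$ is a sum of $2^t$ functions supported in slabs. All of these belong to $Y_j^2$, because we have acted on the variable $x_1$ only. This step uses $d\ge2$. The slabs of $u_a$ and those of $u_a'$ are at least $2^{-j-t-2}$ apart. Lemma 4.5 with $i=j+t+t_0$, summed over all pairs, gives $|b(u_a,u_a')|\le C_t\varepsilon_j(W_j+\varepsilon_j)$. Since $b$ is positive semidefinite,
$$\|u_a\|_b^2\le\|u_a+u_a'\|_b^2+2|b(u_a,u_a')|\le CW_{j+t}^2+C_t\varepsilon_j(W_j+\varepsilon_j).$$
We sum over $a$ and take the supremum over $u$. Absorbing the term $C_t\varepsilon_jW_j$ by Young's inequality proves (4.7).

Now fix $t$ with $C_0(t+1)2^{-t}\le\frac12$. By (4.2) and (4.7), the numbers $Z_j:=W_j^2/\varepsilon_j^2$ satisfy $Z_j\le\frac12Z_{j+t}+C$ for $j\le J-t-t_0$. For the remaining $j\le J$, (4.6) gives $Z_j\le C$. Downward induction yields $W_{j_0}^2\le C\omega_{J-j_0}$.

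Finally, fix $u\in Y_{j_0}^1$ with $\|u\|=1$. For small $h_X$, (1.1) and (4.1) imply
$$W_{j_0}^2\ge\kappa^{-1}\|\Pi u\|_{\mathcal K}^2\ge\tfrac14\kappa^{-1}\|u\|_{\mathcal K}^2 .$$
Hence $\kappa\ge c/\omega_{J-j_0}$, which is the assertion. ∎

### 4.5. Sharpness of the exponent

A multilevel form of the type introduced in [4] attains this bound, provided that its weights are adapted to the smoothness of the available splines.

**Theorem 4.7.** *Let $s>p+\frac12$ and $\rho\ge p+1$. Then $\kappa_\rho(X)\le Cq_X^{-(2s-2p-1)}$ for every $X$.*

*Proof.* In this proof, $J$ is the smallest integer with $\sqrt d\,2^{-J}\le q_X$, and $\|\cdot\|_*$ is formed with this $J$. Each cube of level $J$ contains at most one site, so all samplets have level below $J$.

For $x\in X$, let $E\delta_x$ be the polynomial in $\mathcal P_n$ that represents evaluation at $x$ on $\mathcal P_n\subset L_2(Q)$, where $Q\ni x$ has level $J$. We extend it by zero. Let $\mu=\sum_ic_i\delta_{x_i}$ annihilate $\mathcal P$, and put $u:=E\mu$. Then $\|u\|\sim2^{Jd/2}\|c\|_2$, and Lemma 2.1 gives $\|u-\mu\|_{\mathcal K}\le C2^{-Js}\|u\|$. The stability estimate $q_X^{\ell}\|c\|_2^2\le C\|\mu\|_{\mathcal K}^2$, see [21, Theorem 12.3], then implies
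$$\|\mu\|_{\mathcal K}\sim\|u\|_* .\tag{4.8}$$

Let $\varphi_{j,l}\in V_j$ be the $L_2$-normalized tensor product B-splines of coordinate degree $p$ on level $j$. Choose $\tau$ with $p+\frac12<\tau<t:=\min\{s,p+1\}$, and define
$$\beta(u,u'):=2^{-2J\tau}(u,u')+\sum_{j=0}^J2^{-2j\tau}\sum_l(u,\varphi_{j,l})(u',\varphi_{j,l}).$$
The matrix $[\beta(E\sigma,E\sigma')]$ is $\rho$-sparse. Indeed, let (2.1) hold, and let $i$ be the level of the larger cube. The terms with $j\le i$ vanish by the moment conditions. All others vanish because of the supports.

For the lower estimate, let $g\in H^t(\mathbb R^d)$. The Jackson inequality for the nested spline spaces gives $g=g'+\sum_{j=0}^Jg_j$ with splines $g_j$ of level $j$, where
$$\|g_j\|\le C2^{-jt}\|g\|_{H^t},\qquad\|g'\|\le C2^{-Jt}\|g\|_{H^t}.$$
The B-splines form a Riesz basis on each level, and $\tau<t$. Hence $\|u\|_{H^{-t}}^2\le C\beta(u,u)$. Since $u\in\mathcal L$ is supported in $D$, Taylor's formula gives $|\hat u(\xi)|\le C\|\xi\|_2^{\lfloor\ell/2\rfloor+1}\|u\|_{H^{-t}}$ for $\|\xi\|_2\le1$. Together with $t\le s$, this shows $\|u\|_{\mathcal K}\le C\|u\|_{H^{-t}}$. Thus $\|u\|_*^2\le C\beta(u,u)$.

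For the upper estimate, let $f=\sum_la_l\varphi_{j,l}$ with $\|a\|_2=1$. The Fourier transform of the univariate B-spline is $\mathcal O((1+|\zeta|)^{-p-1})$. Summing over periods gives
$$\int_{\|\xi\|_2\ge\lambda}|\hat f|^2d\xi\le C(2^j/\lambda)^{2p+1},\qquad\lambda>0 .$$
We split $(u,f)$ at the frequency $2^J$ and sum over the dyadic shells below it. As $2s>2p+1$, we obtain $(u,f)^2\le C2^{2Js}2^{(j-J)(2p+1)}\|u\|_*^2$. Taking the supremum over $a$ and using $2\tau>2p+1$ yields
$$\beta(u,u)\le C2^{J(2s-2p-1)}\|u\|_*^2 .$$
By (4.8), a multiple of $[\beta(E\sigma,E\sigma')]$ satisfies (1.1) with the asserted $\kappa$. ∎

## 5. Consequences and examples

Theorems 3.2 and 4.6 answer the question of Section 1.1.

**Corollary 5.1.** *There is $\rho>0$ with $\sup_X\kappa_\rho(X)<\infty$ if and only if $(x_1\cdots x_d)^k\in\mathcal P$.*

Both kernels in the experiments of [2] have $s=k=2$. The table shows the order of $\kappa_\rho(X)$ for large $\rho$ and sufficiently fine quasi-uniform sites in $D$, with $h=h_X$.

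| Vanishing moments | Thin plate spline, $d=2$ | $-\lVert x-y\rVert_2$, $d=3$ |
|---|---|---|
| total degree 1 | $h^{-3}$ | $h^{-3}$ |
| total degree 2 | $h^{-1}$ | $h^{-3}$ |
| total degree 3 | $h^{-1}$ | $h^{-1}$ |
| total degree 4 | $1+\Theta(\rho^{-2})$ | $h^{-1}$ |
| total degree 5 | $1+\Theta(\rho^{-4})$ | $h^{-1}$ |
| total degree 6 | $1+\Theta(\rho^{-6})$ | $1+\Theta(\rho^{-2})$ |
| coordinate degree 2 | $1+\Theta(\rho^{-2})$ | $1+\Theta(\rho^{-2})$ |

In three dimensions, the 27 moments of coordinate degree two therefore suffice, whereas the 56 moments of total degree five do not.

**Remark 5.2.** The lower bounds use sparsity only through Lemma 4.1. They thus also hold for symmetric hierarchical matrices on the dyadic tree whose kernel, on each admissible pair of cubes of equal level $j\le J$, is a sum of terms that belong to $\mathcal P$ in one of the two variables.

## 6. Conclusion

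We have shown that the monomial $(x_1\cdots x_d)^k$ decides whether the samplet pattern can represent a polyharmonic spline with uniform relative accuracy. If the samplets annihilate it, an exactly sparse generalized covariance attains the optimal order in $\rho$ and gives nearly optimal Kriging for all sites and noise levels. If they do not, no choice of entries prevents the condition number from growing, and we have determined its exponent.

The scope has some limits. In the borderline case $s=p+\frac12$, which does not occur for integer $s$, we have proved only a logarithmic lower bound. The results concern dyadic trees. The lower bounds require sites that fill the cube, so they do not apply to the surface data in [2]. Finally, we have not optimized $\rho_0$ or studied the cost of assembling (3.2).
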